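\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,mathtools,dsfont,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CE}{\mathcal{E}_\gamma}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Capital injections at zero beyond expected values]{Pathwise and risk-averse optimality of capital injections at zero in a diffusion model}
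\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gu\'erin, Mata, Renaud and Roch consider a diffusion surplus with a concave drift and a concave bound on the dividend rate. They show that expected net dividends are maximized by injecting capital only at zero, and either every time or never. We study how far these conclusions extend beyond expected values in the same model, starting with strategies that avoid ruin.

For a $\cC^2$ volatility $\sigma$, we give an explicit necessary and sufficient condition for every such strategy to be dominated almost surely by one that injects only at zero. The condition allows some nonconstant volatilities, but it holds for all drifts only if $\sigma$ is constant. Under exponential utility with large risk aversion $\gamma$, waiting until zero costs $\gamma\beta^2(\sigma(0)^2-\inf\sigma^2)/(4q)+o(\gamma)$, where $\beta$ is the unit cost of capital and $q$ is the discount rate. If $\sigma$ is convex, waiting is optimal for every concave utility of at most exponential growth if and only if $\sigma$ is nondecreasing. Without convexity, and among injections with the appropriate exponential moment, waiting is optimal for all exponential utilities, drifts and discount rates if and only if $\sigma$ is nondecreasing. Finally, whenever a rescue has positive expected value, the always-or-never dichotomy fails at every positive initial surplus for sufficiently risk-averse shareholders.

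\medskip
\noindent AMS 2020 Subject Classifications: 93E20, 60J60, 60E15.
\end{abstract}

\maketitle

\section{Introduction}

We examine the timing of capital injections for a firm whose surplus follows a general diffusion. The model is that of Gu\'erin, Mata, Renaud and Roch \cite{GMRR}: dividends are paid at a rate bounded by a concave function of the surplus, and capital can be raised at any time at a proportional cost. The strategy that they prove to be optimal has two qualitative features:
\begin{itemize}
\item capital is injected only at zero, and only in the amount needed to avoid ruin;
\item the firm is rescued either every time it reaches zero or never.
\end{itemize}
We call the first feature \emph{postponement}. The second is the dichotomy of L{\o}kka and Zervos \cite{LZ}; see \cite{ST,ZY,RRS,MFRS} for related results. In \cite{GMRR}, neither feature depends on the shape of the volatility $\sigma$.

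For a Brownian motion with drift, Renaud, Roch and Simard \cite{RRS} obtain postponement from a comparison of sample paths. A conclusion of this kind does not depend on the shareholders' attitude to risk. The authors of \cite{GMRR} point out that the argument does not carry over to their setting. They replace it with an analysis of the Hamilton--Jacobi--Bellman equation, which concerns expected values only. This leaves open whether the stronger conclusion is false or only harder to prove.

Our first result, Theorem~\ref{thm:pathwise}, answers this question for every model with $\sigma\in\cC^2$. Postponement is almost surely optimal if and only if $\sigma$ is minimal at zero and an explicit function $R$ of the coefficients is nonincreasing. When the condition holds, we construct a dominating strategy, which reschedules the dividends as well as the injections. When it fails, we construct a strategy with a single early injection that no postponed strategy dominates.

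We then turn to risk-averse shareholders. Theorem~\ref{thm:cost} gives the leading term of the loss caused by postponement under exponential utility. If $\sigma$ is not minimal at zero, this loss grows linearly with the risk aversion. Theorem~\ref{thm:averse} shows that, for convex $\sigma$, there is no other obstruction, for any concave utility of at most exponential growth. It also treats exponential utilities without convexity. Together, these results identify the volatilities for which postponement is optimal among ruin-avoiding strategies, for all admissible drifts and discount rates:
\begin{center}
\begin{tabular}{ll}
\emph{Sense of optimality} & \emph{Volatilities}\\ \hline
expected value (this is \cite{GMRR}) & all\\
every exponential utility (exponentially integrable injections) & nondecreasing\\
almost sure (for $\sigma\in\cC^2$) & constant
\end{tabular}
\end{center}

The dichotomy is more fragile. By Theorem~\ref{thm:dichotomy}, if a rescue has positive expected value and the initial surplus is positive, then a sufficiently risk-averse shareholder rejects both alternatives. In the models where postponement is almost surely optimal, a positive expected value of rescue is also necessary for the dichotomy to fail.

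Early injections are known to be useful under negative interest rates \cite{EK} and under financing costs that vary in time \cite{XXZ}. Here the discount rate and the cost are constant, and the effect comes from the state dependence of the volatility. Exponential utility of the discounted dividends, in a Brownian model without injections, was studied in \cite{GHSZ}. As for methods, the Lamperti transform and the comparison of one-dimensional equations are classical. The time-change argument in Lemma~\ref{lem:gauss} is in the spirit of Hajek \cite{Haj}. The use of a truncated Euler scheme to propagate convexity and directional convexity follows Jourdain and Pag\`es \cite{JP}, who treat uncontrolled equations. We add reflection, the optimization of dividends and a bound on the marginal value of capital.

\subsection{Model and optimality criteria}

Let $W$ be a Brownian motion with respect to a filtration $(\F_t)_{t\ge0}$ that satisfies the usual conditions. The following hypotheses, taken from \cite{GMRR}, are in force throughout.

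\begin{assump}\label{ass}
The discount rate is $q>0$ and the unit cost of capital is $\beta>1$. On $[0,\infty)$:
\begin{enumerate}
\item $\mu$ is differentiable and concave, with $\mu'<q$;
\item $\sigma$ is Lipschitz, with $\sigma_*:=\inf\sigma>0$;
\item $F$ is differentiable, concave, nondecreasing and nonnegative.
\end{enumerate}
\end{assump}

As in Sections 2 and 3 of \cite{GMRR}, the sign of $\mu(0)$ is free. On the negative half-line, we extend $\mu$ by its tangent at zero, and $\sigma$ and $F$ by their values at zero.

A strategy $\pi=(\ell,K)$ consists of a progressively measurable dividend rate $\ell$ and an adapted, nondecreasing, c\`adl\`ag injection process $K$ with $K_{0-}=0$. The surplus satisfies
\[
\diff X_t^\pi=(\mu(X_t^\pi)-\ell_t)\diff t+\sigma(X_t^\pi)\diff W_t+\diff K_t,\qquad X^\pi_{0-}=x\ge0,
\]
and we always require $0\le\ell_t\le F(X_t^\pi)$. The strategy is \emph{admissible}, written $\pi\in\Pi$, if $\cK^\pi:=\int_{[0,\infty)}e^{-qt}\diff K_t$ is integrable. Ruin occurs at $\tau^\pi=\inf\{t\ge0:X_t^\pi<0\}$. Since jumps are upward, $X^\pi$ is continuous and equal to zero at a finite ruin time. Since $\sigma(0)>0$, a surplus at zero that receives no further capital is ruined immediately. The \emph{net present value} of $\pi$ is
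\[
Z^\pi:=Z^\pi_{\tau^\pi},\qquad\text{where}\quad Z_t^\pi:=\int_0^te^{-qs}\ell_s\diff s-\beta\int_{[0,t]}e^{-qs}\diff K_s .
\]
We drop the superscript when no confusion can arise. We use four subsets of $\Pi$:
\begin{align*}
\Pi_d&:=\{\pi\in\Pi: K\equiv0\},\\
\Pi_c&:=\{\pi\in\Pi: X_t^\pi\ge0\text{ for all }t\},\\
\Pi_0&:=\Big\{\pi\in\Pi_c: K\text{ is continuous, }K_0=0,\ \textstyle\int_0^\infty\ind_{\{X^\pi_t>0\}}\diff K_t=0\Big\},\\
\Pi_c^\gamma&:=\{\pi\in\Pi_c:\E[e^{\gamma\beta\cK^\pi}]<\infty\},\qquad\gamma>0 .
\end{align*}
The elements of $\Pi_0$ are the \emph{postponed} strategies. They reflect the surplus at zero, and their dividend rate is arbitrary.

A \emph{utility} is a concave nondecreasing function $U\colon\R\to\R$ such that $U(z)\ge-Ce^{C|z|}$ for some $C$. For the exponential utility $U_\gamma(z)=-e^{-\gamma z}$, we use the certainty equivalent
\[
\CE(Z):=-\gamma^{-1}\log\E[e^{-\gamma Z}].
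\]
The condition defining $\Pi_c^\gamma$ is the analogue of admissibility for $U_\gamma$. If $F$ is bounded, it only excludes strategies with $\CE(Z^\pi)=-\infty$.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} contains the facts from \cite{GMRR} that we use, and two estimates. Almost sure optimality is characterized in Section~\ref{sec:pathwise}. Section~\ref{sec:averse} deals with postponement under risk aversion, and Section~\ref{sec:dichotomy} with the dichotomy. Two technical proofs are given in the appendices.

\section{Basic properties of the net present value}\label{sec:prelim}

Write $\cL\phi=\frac12\sigma^2\phi''+\mu\phi'$ and $V_c(x)=\sup_{\pi\in\Pi_c}\E[Z^\pi]$.

\begin{theorem}[Section 2 and Proposition 3.5 in \cite{GMRR}]\label{thm:source}
The function $V_c$ is nondecreasing, concave and of class $\cC^2$ on $(0,\infty)$. It satisfies $V_c(x)\le x+\mu(0)^+/q$, $V_c'(0)=\beta$ and
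\[
(\cL-q)V_c+F\,(1-V_c')^+=0 .
\]
The supremum is attained by the strategy $\pi^*\in\Pi_0$ that pays at rate $F(X)$ above a threshold $b_c>0$ and pays nothing below it.
\end{theorem}

The equation shows that $V_c$ is $\cC^2$ up to the origin.

Let $\phi$ be $\cC^1$ and piecewise $\cC^2$. For a strategy that keeps the surplus nonnegative, It\^o's formula gives
\begin{multline}\label{eq:ito}
Z_t+e^{-qt}\phi(X_t)=\phi(x)+\int_0^te^{-qs}\big[(\cL-q)\phi(X_s)+\ell_s(1-\phi'(X_s))\big]\diff s\\
+\int_0^te^{-qs}(\sigma\phi')(X_s)\diff W_s-A_t^\phi,
\end{multline}
where, with $K^c$ the continuous part of $K$,
\[
A_t^\phi:=\int_0^te^{-qs}(\beta-\phi'(X_s))\diff K_s^c+\sum_{0\le s\le t}e^{-qs}\int_{X_{s-}}^{X_s}(\beta-\phi'(u))\diff u .
\]
Note that $A^\phi\equiv0$ if $\pi\in\Pi_0$ and $\phi'(0)=\beta$. We will use several times that a local supermartingale bounded below by an integrable random variable converges, and is a supermartingale on $[0,\infty]$.

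The first estimate shows, in particular, that reflection at zero is admissible with any dividend rate, and that $\Pi_0\subset\Pi_c^\gamma$.

\begin{lemma}\label{lem:reflection}
Let $a\ge0$ and let $\rho$ be a stopping time. Suppose that, after $\rho$, the surplus stays in $[a,\infty)$ and $K$ is continuous and increases only when $X=a$. Then, on $\{\rho<\infty\}$, the variable $I=\int_{(\rho,\infty)}e^{-q(t-\rho)}\diff K_t$ satisfies
\[
\E[I\mid\F_\rho]\le C_a,\qquad \E[e^{uI}\mid\F_\rho]\le\exp\Big(uC_a+\frac{u^2\sigma(a)^2}{4q}\Big),\quad u\ge0 .
\]
The constant $C_a$ depends only on $q$ and on the restrictions of $\mu,\sigma,F$ to $[a,a+1]$.
\end{lemma}

\begin{proof}
Let $g(y)=((a+\delta-y)^+)^2/(2\delta)$ for $y\ge a$. Since $\sigma$ is Lipschitz, we can choose $\delta\in(0,1]$ so that $|\sigma g'|\le\sigma(a)$. The process $(\cL-q)g(X)-\ell g'(X)$ is bounded, $0\le g\le1$, and $g'(a)=-1$. It\^o's formula for $e^{-q(t-\rho)}g(X_t)$ therefore gives
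\[
I\le C_a+\int_\rho^\infty e^{-q(t-\rho)}(\sigma g')(X_t)\diff W_t .
\]
The stochastic integral has quadratic variation at most $\sigma(a)^2/(2q)$, and both bounds follow.
\end{proof}

\begin{lemma}\label{lem:super}
For $\pi\in\Pi_c$, set $M_t^\pi=Z_t^\pi+e^{-qt}V_c(X_t^\pi)$ and $M^\pi_\infty=Z^\pi$. Then $M^\pi$ is a supermartingale on $[0,\infty]$. If $\pi$ follows the rule $\pi^*$ after a deterministic time $T$, then $M^\pi$ is a martingale on $[T,\infty]$.
\end{lemma}

\begin{proof}
By \eqref{eq:ito} and Theorem~\ref{thm:source}, $M^\pi$ is a local supermartingale. It is bounded below by $-\beta\cK^\pi-|V_c(0)|$, and its limit is at least $Z^\pi$. This proves the first claim. In the second case, the Markov property and the optimality of $\pi^*$ give $\E[Z^\pi]=\E[M_T^\pi]$, so the supermartingale has constant expectation on $[T,\infty]$.
\end{proof}

\section{Almost sure optimality of postponed injections}\label{sec:pathwise}

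Let
\[
r:=\beta\sigma(0),\qquad\Lambda(x):=\int_0^x\frac{\diff u}{\sigma(u)} .
\]
For $\phi=r\Lambda$, we have $\phi'(0)=\beta$, and the stochastic integral in \eqref{eq:ito} is the same for all strategies. The largest value of the bracket in \eqref{eq:ito} at the level $x$ is then
\begin{equation}\label{eq:R}
R(x):=r\Big(\frac{\mu(x)}{\sigma(x)}-\frac{\sigma'(x)}2-q\Lambda(x)\Big)+F(x)\Big(1-\frac r{\sigma(x)}\Big)^+ .
\end{equation}

\begin{theorem}\label{thm:pathwise}
Under Assumption~\ref{ass} and if $\sigma\in\cC^2[0,\infty)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\sigma(x)\ge\sigma(0)$ for all $x\ge0$, and $R$ is nonincreasing.
\item[(ii)] For every $x\ge0$ and every $\pi\in\Pi_c$, there is $\hat\pi\in\Pi_0$ such that, almost surely, $X_t^{\hat\pi}\le X_t^\pi$ and $Z_t^{\hat\pi}\ge Z_t^\pi$ for all $t\ge0$.
\item[(iii)] For some $x>0$ and every $\pi\in\Pi_c$, there is $\hat\pi\in\Pi_0$ such that $Z^{\hat\pi}\ge Z^\pi$ almost surely.
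\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:constant}
Fix $q$, $\beta$, $F$ and $\sigma\in\cC^2[0,\infty)$. Property (ii) holds for every drift allowed by Assumption~\ref{ass} if and only if $\sigma$ is constant.
\end{corollary}

\begin{proof}
If $\sigma$ is constant, then $R(x)=\beta(\mu(x)-qx)$ is decreasing. If $\sigma(x_1)\neq\sigma(x_2)$ with $x_1<x_2$, then a constant drift of large modulus and suitable sign gives $R(x_1)<R(x_2)$.
\end{proof}

\begin{remark}\label{rem:affine}
Let $\mu\equiv\mu_0>0$, $F\equiv F_0$ and $\sigma(x)=\sigma_0+\sigma_1x$ with $\sigma_0,\sigma_1>0$. Then $\sigma^2R'/r=-q\sigma-\mu_0\sigma_1+F_0\sigma_1\ind_{\{\sigma>r\}}$ almost everywhere. Postponement is therefore almost surely optimal exactly when
\[
F_0\le\mu_0+q\beta\sigma_0/\sigma_1 .
\]
In particular, the property can be destroyed by relaxing the dividend bound alone.
\end{remark}

Clearly, (ii) implies (iii). We prove the other two implications in the variable $Y=\Lambda(X)$. Since $\sigma$ grows at most linearly, $\Lambda$ is a bijection of $[0,\infty)$. Let $\bar\sigma,\bar F,\bar R$ and $m$ be the compositions of $\sigma,F,R$ and $\mu/\sigma-\sigma'/2$ with $\Lambda^{-1}$, and define
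\[
b(y,l):=m(y)-\frac l{\bar\sigma(y)},\qquad H(y,l):=r(m(y)-qy)+l\Big(1-\frac r{\bar\sigma(y)}\Big).
\]
Then $\bar R(y)=\max_{0\le l\le\bar F(y)}H(y,l)$. For $\pi\in\Pi_c$, we have
\begin{equation}\label{eq:Y}
\diff Y_t=b(Y_t,\ell_t)\diff t+\diff W_t+\diff L_t,
\end{equation}
where $L$ is nondecreasing and increases only when $K$ does. With $A=A^{r\Lambda}$, identity \eqref{eq:ito} becomes
\begin{equation}\label{eq:account}
Z_t+re^{-qt}Y_t=r\Lambda(x)+\int_0^te^{-qs}H(Y_s,\ell_s)\diff s+r\int_0^te^{-qs}\diff W_s-A_t .
\end{equation}

\subsection{Construction of a dominating strategy}

\begin{proof}[Proof that (i) implies (ii)]
Fix $\pi\in\Pi_c$ and consider the random compact set
\[
\Gamma_t:=\{(u,l):0\le u\le Y_t,\ 0\le l\le\bar F(u),\ H(u,l)\ge H(Y_t,\ell_t)\}.
\]
It suffices to construct $\hat\pi\in\Pi_0$ with $\hat Y\le Y$ and $(\hat Y_t,\hat\ell_t)\in\Gamma_t$ for almost every $t$. Indeed, $A\ge0$ because $\sigma\ge\sigma(0)$, while $\hat A\equiv0$. Subtracting the two identities \eqref{eq:account} then gives $\hat Z_t-Z_t\ge re^{-qt}(Y_t-\hat Y_t)\ge0$.

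The set $\Gamma_t$ contains $(Y_t,\ell_t)$. Its section over each $u\in[0,Y_t]$ is an interval, because $H$ is affine in $l$. This interval is nonempty, because $\bar R(u)\ge\bar R(Y_t)\ge H(Y_t,\ell_t)$. Define
\[
b_n(t,y):=\min_{(u,l)\in\Gamma_t}\{b(u,l)+n|u-y|\}.
\]
This function is $n$-Lipschitz in $y$ and nondecreasing in $n$. It is a lower semicontinuous function of $(y,Y_t,\ell_t)$, hence progressively measurable. For a fixed sample point and a bounded time interval, there is $C$ such that $|b|\le C$ on all the sets $\Gamma_t$. Then $|b_n(t,y)|\le C$ for $0\le y\le Y_t$.

Picard iteration gives a unique adapted solution $Y^n$ of
\[
\diff Y_t^n=b_n(t,Y_t^n)\diff t+\diff W_t+\diff L_t^n,\qquad Y_0^n=\Lambda(x),
\]
where $L^n$ reflects $Y^n$ at zero. The difference $Y^n-Y$ is initially nonpositive and has no upward jumps. While it is positive, $L^n$ is constant. Since $b_n(t,Y_t)\le b(Y_t,\ell_t)$, we then have $\diff(Y^n-Y)\le n(Y^n-Y)\diff t$. By Gronwall's lemma, $Y^n\le Y$. The same argument gives $Y^n\le Y^{n+1}$. Thus $Y^n$ increases to an adapted process $\hat Y\le Y$.

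Fix a sample point. Along a subsequence, the locally bounded functions $t\mapsto b_n(t,Y_t^n)$ converge weakly in $L^2_{\rm loc}$ to some $\hat b$. Their primitives converge locally uniformly. By continuity of the Skorohod map,
\[
\hat Y_t=\Lambda(x)+\int_0^t\hat b_s\diff s+W_t+\hat L_t,
\]
where $\hat L$ is continuous and reflects $\hat Y$ at zero. We claim that, for almost every $t$, $\hat b_t$ belongs to the compact interval $B_t:=\{b(\hat Y_t,l):(\hat Y_t,l)\in\Gamma_t\}$. Let $(u_n,l_n)$ attain the minimum defining $b_n(t,Y_t^n)$, and choose $l_n'$ with $(Y_t^n,l_n')\in\Gamma_t$. Then $|u_n-Y_t^n|\le2C/n$ and
\[
b(u_n,l_n)\le b_n(t,Y_t^n)\le b(Y_t^n,l_n').
\]
As $\Gamma_t$ is compact, all the limit points of the two outer sequences lie in $B_t$. The same is then true of the middle sequence. A weak limit lies almost everywhere between the lower and upper limits, which proves the claim.

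It remains to check measurability. The process $\hat Y-W$ is continuous, adapted and of finite variation. By the occupation times formula, $\hat Y$ spends zero time at the origin. Hence $\hat b$ is almost everywhere the left derivative of $\hat Y-W$, and it has a progressively measurable version. Set $\hat\ell=\bar\sigma(\hat Y)(m(\hat Y)-\hat b)$, replaced by zero on the null set of times where this is not in $[0,\bar F(\hat Y)]$, and set $\hat K=\sigma(0)\hat L$. By It\^o's formula, $\Lambda^{-1}(\hat Y)$ is the surplus of $\hat\pi=(\hat\ell,\hat K)$. By Lemma~\ref{lem:reflection}, $\hat\pi\in\Pi_0$.
\end{proof}

\subsection{An early injection that cannot be postponed}

The next proposition shows that (iii) implies (i). The difficulty is that the competitor may pay different dividends, and has an infinite horizon in which to recover a loss.

\begin{proposition}\label{prop:early}
Let $\sigma\in\cC^2[0,\infty)$ and $x>0$, and suppose that (i) fails. There is $\pi\in\Pi_c$, whose injections consist of one lump sum and of reflection at zero, such that $\p(Z^\pi>Z^{\hat\pi})>0$ for every $\hat\pi\in\Pi_0$.
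\end{proposition}

\begin{proof}
We distinguish two cases.

\underline{First case}: $\bar\sigma(y_0)<\bar\sigma(0)$ for some $y_0>0$. Here we set $\theta=0$.

\underline{Second case}: $\sigma\ge\sigma(0)$, but $R$ is not nonincreasing. The function $R$ is locally Lipschitz, so $R'>0$ on a set of positive measure. At almost every point of $\{\sigma=r\}$, we have $\sigma'=\sigma''=0$ and thus $R'=\mu'-q<0$. Outside $\{\sigma=r\}$, the function $R$ is $\cC^1$. Hence there are $y_0>0$, $c>0$ and an open interval $O\ni y_0$ on which $\bar R'\ge c$ and $|1-r/\bar\sigma|\ge c$. With $\theta=\ind_{\{\bar\sigma(y_0)>r\}}$, we have, for $y\in O$ and $0\le l\le\bar F(y)$,
\begin{equation}\label{eq:gap}
H(y,\theta\bar F(y))=\bar R(y),\qquad H(y,l)\le\bar R(y)-c\,|l-\theta\bar F(y)| .
\end{equation}

Let $\eps>0$ be small and let $\eta=\eps^2$. Set $(y_1,\delta)=(y_0,0)$ in the first case and $(y_1,\delta)=(\eps,\sqrt\eps)$ in the second, and let $T=2\eta+\delta$. On $[0,T]$, the strategy $\pi$ pays at rate $\theta F(X)$ and reflects at zero. At time $\eta$, it injects the amount that raises $Y$ by $\eps$. After $T$, it follows $\pi^*$. The lump sum is at most a constant times $1+X_{\eta-}$, so $\pi\in\Pi_c$.

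Let $w$ be the piecewise linear function with values $\Lambda(x),y_1,y_0,y_0,-1$ at the times $0,\eta,2\eta,T,T+\eta$. The event
\[
G:=\Big\{\sup_{t\le T+\eta}|\Lambda(x)+W_t-w(t)|<\eta\Big\}
\]
has positive probability. Take any $\hat\pi\in\Pi_0$. Let $\rho$ be the minimum of $T+\eta$ and the first time at which $Y$ or $\hat Y$ vanishes. We show that $M_\rho^\pi>M_\rho^{\hat\pi}$ on $G$. All estimates below are on $G$, with constants independent of $\eps$ and $\hat\pi$.

The drifts in \eqref{eq:Y} are bounded while $Y$ and $\hat Y$ stay below $\max(\Lambda(x),y_0)+1$. Until then, and for $t\le\rho$,
\[
|\hat Y_t-w(t)|+|Y_t-\eps\ind_{\{t\ge\eta\}}-w(t)|\le C(\eta+t).
\]
For small $\eps$, it follows that this level is not reached by time $\rho$. Since $w\ge\eps$ on $[0,2\eta]$, $w=y_0$ on $[2\eta,T]$ and $w(T+\eta)=-1$, it also follows that $T<\rho<T+\eta$. In the second case, $Y_t$, $Y_t-\eps$ and $\hat Y_t$ lie in a fixed compact subinterval of $O$ for $t\in[2\eta,T]$.

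Let $D=Y-\hat Y$ and
\[
J:=\int_{2\eta}^T|\hat\ell_t-\theta\bar F(\hat Y_t)|\diff t\le C\delta .
\]
We have $|D_{2\eta}-\eps|\le C\eta$. On $[2\eta,T]$, the process $D$ is absolutely continuous, with $|D'|\le C|D|+C|\hat\ell-\theta\bar F(\hat Y)|$. On $[T,\rho]$, it changes by at most $C\eta$. Gronwall's lemma gives
\begin{equation}\label{eq:D}
|D_t-\eps|\le C(\eta+\delta\eps+J),\qquad 2\eta\le t\le\rho .
\end{equation}
One of $Y_\rho,\hat Y_\rho$ is zero, so both are at most $C(\eps+J)$. Moreover, $V_c(\Lambda^{-1}(y))=V_c(0)+ry+O(y^2)$ as $y\to0$. Hence \eqref{eq:account} yields
\begin{equation}\label{eq:lead}
M_\rho^\pi-M_\rho^{\hat\pi}\ge\int_{2\eta}^Te^{-qt}\big[H(Y_t,\ell_t)-H(\hat Y_t,\hat\ell_t)\big]\diff t-A_\rho-C(\eps^2+J^2),
\end{equation}
where
\[
A_\rho=\beta e^{-q\eta}\int_{Y_{\eta-}}^{Y_{\eta-}+\eps}(\bar\sigma(y)-\bar\sigma(0))\diff y,\qquad|Y_{\eta-}-y_1|\le C\eta .
\]

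In the first case, $\delta=J=0$ and $A_\rho\le-c'\eps$ for some $c'>0$, so the right-hand side of \eqref{eq:lead} is positive for small $\eps$. In the second case, $A_\rho\le C\eps^2$. By \eqref{eq:gap}, the bracket in \eqref{eq:lead} is at least
\[
c\eps-C|D_t-\eps|+c\,|\hat\ell_t-\theta\bar F(\hat Y_t)| .
\]
Using \eqref{eq:D} and $J\le C\sqrt\eps$, we obtain, for small $\eps$,
\[
M_\rho^\pi-M_\rho^{\hat\pi}\ge\frac c2\,\eps^{3/2}-C\eps^2+\Big(\frac c2-C\sqrt\eps\Big)J>0 .
\]

In both cases, one value of $\eps$ works for all $\hat\pi$. The event $G'=\{\rho\ge T,\ M_\rho^\pi>M_\rho^{\hat\pi}\}\in\F_\rho$ contains $G$. By Lemma~\ref{lem:super},
\[
\E\big[(Z^\pi-Z^{\hat\pi})\ind_{G'}\big]\ge\E\big[(M_\rho^\pi-M_\rho^{\hat\pi})\ind_{G'}\big]>0 .\qedhere
\]
\end{proof}

\section{Postponed injections under risk aversion}\label{sec:averse}

In this section, $\sigma$ need not be of class $\cC^2$.

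\subsection{The cost of postponement}

We begin by comparing the net present value with a Gaussian variable.

\begin{lemma}\label{lem:gauss}
Let $\phi$ be $\cC^1$ and piecewise $\cC^2$ on $[0,\infty)$. Suppose that $\phi(0)=0$, $\phi'\ge1$, $\sigma\phi'\ge v>0$ and $(\cL-q)\phi\le qk$, where $v$ and $k\ge0$ are constants. If $\pi\in\Pi_c$ satisfies $A^\phi\equiv0$, then
\[
\CE(Z^\pi)\le\phi(x)+k-\frac{\gamma v^2}{4q},\qquad\gamma>0 .
\]
\end{lemma}

\begin{proof}
Let $N$ be the stochastic integral in \eqref{eq:ito}. Then $-\beta\cK^\pi\le Z_t\le\phi(x)+k+N_t$, so $N$ is a supermartingale on $[0,\infty]$. Since $\langle N\rangle_\infty\ge v^2/(2q)$, there is a stopping time $\rho\le\infty$ with $\langle N\rangle_\rho=v^2/(2q)$. By the Dambis--Dubins--Schwarz theorem, $N_\rho$ is a centered Gaussian variable with this variance. As $\E[Z^\pi\mid\F_\rho]\le\phi(x)+k+N_\rho$, the result follows from Jensen's inequality.
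\end{proof}

Since $\mu(y)-qy\le\mu(0)$, the choice $\phi(y)=\beta y$ gives
\begin{equation}\label{eq:upper}
\CE(Z^\pi)\le\beta x+\frac{\beta\mu(0)^+}q-\frac{\gamma\beta^2\sigma_*^2}{4q},\qquad\pi\in\Pi_c .
\end{equation}

\begin{theorem}\label{thm:cost}
Under Assumption~\ref{ass}, for every $x\ge0$ and as $\gamma\to\infty$,
\[
\sup_{\pi\in\Pi_0}\CE(Z^\pi)=-\frac{\gamma\beta^2\sigma(0)^2}{4q}+O(1),\qquad
\sup_{\pi\in\Pi_c}\CE(Z^\pi)=-\frac{\gamma\beta^2\sigma_*^2}{4q}+o(\gamma).
\]
The second estimate also holds with $\Pi_c^\gamma$ in place of $\Pi_c$.
\end{theorem}

\begin{proof}
Fix $a\ge0$. Inject $(a-x)^+$ at time zero, pay no dividends, and reflect at $a$. By Lemma~\ref{lem:reflection}, this strategy is in $\Pi_c^\gamma$ and its certainty equivalent is at least $-\beta(a+C_a)-\gamma\beta^2\sigma(a)^2/(4q)$. Taking $a=0$, or $\sigma(a)$ close to $\sigma_*$, gives the two lower bounds.

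The upper bound over $\Pi_c$ is \eqref{eq:upper}. For $\Pi_0$, let $\kappa$ be a Lipschitz constant of $\sigma$, and define $\phi$ by
\[
\phi(0)=0,\qquad\phi'(y)=\beta\min\{1+\kappa y/\sigma_*,\ \sigma(0)/\sigma_*\}.
\]
Then $\phi'\ge\phi'(0)=\beta$ and $\sigma\phi'\ge\beta\sigma(0)$. Since $\phi$ is affine and increasing for large $y$, the function $(\cL-q)\phi$ is bounded above. Lemma~\ref{lem:gauss} applies with $v=\beta\sigma(0)$.
\end{proof}

\subsection{Nondecreasing volatilities}

Theorem~\ref{thm:cost} shows that some risk-averse shareholders inject early if $\sigma$ is not minimal at zero. Here is the result in the other direction.

\begin{theorem}\label{thm:averse}
Let Assumption~\ref{ass} hold and fix $x\ge0$.
\begin{enumerate}
\item Suppose that $\sigma$ is convex. Then
\[
\sup_{\pi\in\Pi_0}\E[U(Z^\pi)]=\sup_{\pi\in\Pi_c}\E[U(Z^\pi)]\quad\text{for every utility }U
\]
if and only if $\sigma$ is nondecreasing.
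\item If $\sigma$ is nondecreasing, convex or not, then
\[
\sup_{\pi\in\Pi_0}\CE(Z^\pi)=\sup_{\pi\in\Pi_c^\gamma}\CE(Z^\pi)\quad\text{for every }\gamma>0 .
\]
\end{enumerate}
\end{theorem}

Part (2) extends to no other volatility, even one that is minimal at zero. This is the content of the next proposition, which is proved in Appendix~\ref{app:example}.

\begin{proposition}\label{prop:example}
Fix $\beta$, $F$ and $\sigma$ as in Assumption~\ref{ass}, and suppose that $\sigma$ is not nondecreasing. There are $q,\gamma,x>0$ and an affine drift, with $\mu'<q$ and $\mu(0)<0$, such that
\[
\sup_{\pi\in\Pi_0}\CE(Z^\pi)<\sup_{\pi\in\Pi_c^\gamma}\CE(Z^\pi).
\]
\end{proposition}

\begin{remark}
If the surplus is invested in a risky asset whose correlation with the operating cash flow is $\varrho\in(-1,1)$, then $\sigma(x)^2=\sigma_0^2+2\varrho\sigma_0\sigma_1x+\sigma_1^2x^2$ with $\sigma_0,\sigma_1>0$. This $\sigma$ is convex, so postponement is optimal for every utility exactly when $\varrho\ge0$. For $\varrho<0$, it costs $\gamma\beta^2\varrho^2\sigma_0^2/(4q)+o(\gamma)$. In the model of Remark~\ref{rem:affine} with $F_0$ large, postponement is optimal for every utility, but not almost surely.
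\end{remark}

\begin{remark}
We do not know whether postponement is optimal for every utility when $\sigma$ is nondecreasing but not convex.
\end{remark}

\subsection{A problem in discrete time}

In this subsection, $\mu$ is also assumed to be Lipschitz, and we are in one of two situations:
\begin{enumerate}
\item[(A)] $\sigma$ is nondecreasing and convex, and $U$ is a Lipschitz utility;
\item[(B)] $\sigma$ is nondecreasing and $U=U_\gamma$.
\end{enumerate}
The extensions of $\mu$ and $\sigma$ to $\R$ retain these properties, and $\mu$ remains concave with $\mu'<q$.

Let $\kappa\ge1$ be a Lipschitz constant for $\mu,\sigma,F$. Fix $T>0$ and $h=T/n\le1/(4\kappa)$, and set
\[
p_k=e^{-qkh},\qquad\Delta_k=W_{kh}-W_{(k-1)h},\qquad\xi_k=\Delta_k\ind_{\{|\Delta_k|\le1/(4\kappa)\}} .
\]
The map $\Phi(y,\xi)=y+h\mu(y)+\sigma(y)\xi$ has slope at least $1/2$ in $y$ when $|\xi|\le1/(4\kappa)$. A \emph{discrete control} consists of $\F_{kh}$-measurable variables $\alpha_k\in[0,1]$ and $j_k\ge0$, with $j_k$ integrable. The $j_k$ are the voluntary injections. Starting from $x_0=x+j_0$ and $z_0=-\beta j_0$, define
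\begin{align*}
d_k&=h\alpha_kF(x_k),& y_{k+1}&=\Phi(x_k-d_k,\xi_{k+1})+j_{k+1},\\
x_{k+1}&=y_{k+1}^+,& z_{k+1}&=z_k+p_kd_k-\beta p_{k+1}(j_{k+1}+y_{k+1}^-).
\end{align*}

\begin{proposition}\label{prop:discrete}
In situations (A) and (B), the supremum of $\E[U(z_n)]$ over discrete controls is attained by a control with $j\equiv0$.
\end{proposition}

\begin{proof}
For $c>0$, let $\cV(c)$ be the class of continuous functions $v(y,z)$, defined on $\R^2$ or on $[0,\infty)\times\R$, with the following two properties.
\begin{enumerate}
\item[(P1)] $v$ is nondecreasing in each variable, and $v(y+a,z-ca)\le v(y,z)$ for $a\ge0$.
\item[(P2)] In situation (A), $v$ is concave and submodular. In situation (B), $v(y,z)=e^{-\gamma z}v(y,0)<0$.
\end{enumerate}
Submodular means that $v(y_2,z)-v(y_1,z)$ is nonincreasing in $z$ whenever $y_1\le y_2$. In situation (B), this follows from (P1) and (P2).

Let $c_k=\beta p_k$. Starting from $v_n(y,z)=U(z)$, which is in $\cV(c_n)$, define
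\begin{align*}
\tilde v_{k+1}(y,z)&=v_{k+1}(y^+,z-c_{k+1}y^-),&&y\in\R,\\
w_k(y,z)&=\E[\tilde v_{k+1}(\Phi(y,\xi_1),z)],&&y\in\R,\\
v_k(y,z)&=\max_{0\le d\le hF(y)}w_k(y-d,z+p_kd),&&y\ge0 .
\end{align*}
We show by backward induction that $v_k\in\cV(c_k)$. All three operations preserve continuity, monotonicity in each variable and the form required in situation (B). We check the remaining properties.

\underline{Reflection}. Write $c=c_{k+1}$. For $y\le0$, we have $\tilde v_{k+1}(y,z)=v_{k+1}(0,z+cy)$. This function is constant in the direction $(1,-c)$, and it is submodular since $v_{k+1}(0,\cdot)$ is concave. Thus (P1) and submodularity hold on both half-planes $\{\pm y\ge0\}$, hence on $\R^2$. By (P1),
\[
\tilde v_{k+1}(y,z)=\max_{i\ge y^-}v_{k+1}(y+i,z-ci),
\]
which is concave in situation (A). Therefore $\tilde v_{k+1}\in\cV(c_{k+1})$.

\underline{Diffusion}. Write $v=\tilde v_{k+1}$ and $\xi=\xi_1$. Since $\Phi(\cdot,\xi)$ is increasing, $w_k$ is submodular. In situation (A), the function $(u,s,z)\mapsto\E[v(u+s\xi,z)]$ is concave and nondecreasing in $u$. It is nonincreasing in $s\ge0$, as it is concave in $s$ and maximal at $s=0$. Substituting the concave function $u=y+h\mu(y)$ and the convex function $s=\sigma(y)$ shows that $w_k$ is concave.

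To prove (P1), we may assume that $v$ is smooth, because mollification preserves (P1) and submodularity. Then $\partial_yv\le c_{k+1}\partial_zv$. Also, $\partial_zv(\Phi(y,\xi),z)$ is nonincreasing in $\xi$, so that $\E[\xi\,\partial_zv(\Phi(y,\xi),z)]\le0$. Since $\sigma'\ge0$ and $\mu'<q$, we obtain, wherever $\sigma$ is differentiable,
\[
\partial_yw_k\le c_{k+1}\E\big[\partial_zv(\Phi(y,\xi),z)\,(1+h\mu'(y)+\sigma'(y)\xi)\big]\le c_{k+1}(1+qh)\,\partial_zw_k\le c_k\,\partial_zw_k .
\]
Therefore $w_k\in\cV(c_k)$.

\underline{Dividends}. Write $w=w_k$, $c=c_k$, $p=p_k$ and $f=hF$. The function $f$ is concave, nondecreasing and $1$-Lipschitz. Given $a\ge0$ and $0\le d\le f(y+a)$, let $d'=\min(d,f(y))$ and $a'=a-(d-d')\in[0,a]$. Since $p\le c$,
\[
w(y+a-d,z-ca+pd)\le w(y-d'+a',z+pd'-ca')\le w(y-d',z+pd').
\]
This proves (P1) for $v_k$. In situation (A), concavity follows from that of $w$ and $f$, and only submodularity remains.

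Rescaling $z$, we take $p=1$. Let $y_2=y_1+a$ and $z_2=z_1+b$ with $a,b>0$. Let $d_i$ be optimal at $(y_i,z_i)$, and set $P_i=(y_i-d_i,z_i+d_i)$ and $\delta=d_2-d_1$. For a real number $t$, let
\[
Q_1=(y_1-d_1-t,\ z_2+d_1+t),\qquad Q_2=(y_2-d_2+t,\ z_1+d_2-t).
\]
Then $Q_1+Q_2=P_1+P_2$, $P_2-P_1=(a-\delta,b+\delta)$ and $Q_1-P_1=(-t,b+t)$. It suffices to find $t$ such that $d_1+t\in[0,f(y_1)]$, $d_2-t\in[0,f(y_2)]$ and
\begin{equation}\label{eq:exchange}
w(P_1)+w(P_2)\le w(Q_1)+w(Q_2).
\end{equation}
If $-b\le\delta\le a$, take $t=\min(\delta,0)$. Then $P_1\le Q_1\le P_2$ coordinatewise. The increments of a concave submodular function along a nonnegative vector are nonincreasing in the base point, which gives \eqref{eq:exchange}. Otherwise, take $t=\lambda(\delta-a)$ with $\lambda=b/(a+b)$. Then $Q_1-P_1=\lambda(P_2-P_1)$, and \eqref{eq:exchange} follows from concavity.

These choices are feasible. If $0\le\delta\le a$, then $t=0$. If $\delta<0$, then $\delta\le t\le0$, so both new dividends lie in $[d_2,d_1]\subset[0,f(y_1)]$. If $\delta>a$, then $0<t<\delta-a$, so $d_1+t\le d_2-a\le f(y_1)$ and $d_2-t\in[d_1,d_2]$. The induction is complete.

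Now take any discrete control. By (P1), $v_0(x_0,z_0)\le v_0(x,0)$ and
\[
v_{k+1}(x_{k+1},z_{k+1})\le\tilde v_{k+1}\big(\Phi(x_k-d_k,\xi_{k+1}),\,z_k+p_kd_k\big).
\]
Given $\F_{kh}$, the right-hand side has expectation $w_k(x_k-d_k,z_k+p_kd_k)\le v_k(x_k,z_k)$. These expectations are well defined, since the functions are Lipschitz in situation (A) and negative in situation (B). Hence $\E[U(z_n)]\le v_0(x,0)$. Equality holds if $j\equiv0$ and $d_k$ is the smallest maximizer in the definition of $v_k(x_k,z_k)$.
\end{proof}

The passage to continuous time relies on the following lemma, proved in Appendix~\ref{app:euler}.

\begin{lemma}\label{lem:euler}
Let $\mu$ be Lipschitz, fix $T$, and let $n\to\infty$.
\begin{enumerate}
\item For any sequence of discrete controls with $j\equiv0$, there are $\pi_n\in\Pi_0$ such that $\E|Z_T^{\pi_n}-z_n|\to0$.
\item For any $\pi\in\Pi_c$ with $\E[K_T^2]<\infty$, there are discrete controls with $\sum_kj_k=K_T$ such that $\E|Z_T^\pi-z_n|\to0$.
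\item For each $u>0$, $\E[\exp(u\sum_ky_k^-)]$ is bounded uniformly in $n$ and in the control.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:averse}}

A convex $\sigma$ that is not nondecreasing satisfies $\sigma_*<\sigma(0)$. The ``only if'' part of (1) thus follows from Theorem~\ref{thm:cost}. From now on, $\sigma$ is nondecreasing.

Call a family of integrable random variables \emph{tame} if their negative parts have uniformly bounded exponential moments of every order. By Lemma~\ref{lem:reflection}, the variables $Z_t^\pi$ with $\pi\in\Pi_0$ and $t\le\infty$ form a tame family. For a utility $U$, let $U^m\ge U$ be the Lipschitz utility obtained by replacing $U$ on $(-\infty,-m]$ with a tangent at $-m$. Since $0\le U^m(z)-U(z)\le Ce^{C|z|}\ind_{\{z<-m\}}$, we have
\begin{equation}\label{eq:tame}
\E[U^m(Z)]-\E[U(Z)]\to0\quad\text{as }m\to\infty,\text{ uniformly on tame families.}
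\end{equation}
In particular, $Z\mapsto\E[U(Z)]$ is uniformly continuous in $L^1$ on each tame family. Moreover, if (1) holds for Lipschitz utilities, then $\sup_{\Pi_c}\E[U(Z^\pi)]\le\sup_{\Pi_0}\E[U^m(Z^\pi)]$, and \eqref{eq:tame} gives (1) for $U$.

It remains to prove, in situations (A) and (B), that
\begin{equation}\label{eq:goal}
\E[U(Z^\pi)]\le\sup_{\hat\pi\in\Pi_0}\E[U(Z^{\hat\pi})]
\end{equation}
for every $\pi\in\Pi_c$ such that $U(-\beta\cK^\pi)$ is integrable.

For $N>x+1$, let $\mu_N$ be the Lipschitz drift obtained by replacing $\mu$ on $[N,\infty)$ with its tangent at $N$. Let $S_{N,T}$ be the supremum of $\E[U(Z_T)]$ over the postponed strategies of the model with drift $\mu_N$. We claim that, in this model,
\begin{equation}\label{eq:finite}
\E[U(Z_T)]\le S_{N,T}
\end{equation}
for every strategy in $\Pi_c$ such that $K_T$ has all exponential moments. To see this, approximate the strategy by Lemma~\ref{lem:euler}(2), remove the voluntary injections by Proposition~\ref{prop:discrete}, and return to continuous time by Lemma~\ref{lem:euler}(1). The variables involved form a tame family by Lemma~\ref{lem:euler}(3) and Lemma~\ref{lem:reflection}, so both approximation errors in expected utility tend to zero.

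Now let $\pi$ be as in \eqref{eq:goal}, and let $\rho=T\wedge\inf\{t:X_t^\pi+K_t\ge N\}$. In the model with drift $\mu_N$, follow $\pi$ on $[0,\rho)$, and then pay nothing and reflect at zero. Inequality \eqref{eq:finite} applies to this strategy. Its net present value at $T$ is at least $Z^\pi_{\rho-}-\beta e^{-q\rho}I$, with $I$ as in Lemma~\ref{lem:reflection}. The constant in that lemma does not depend on $N$, and $Z^\pi_{\rho-}\ge-\beta\cK^\pi$. Conditioning on $\F_\rho$, we find in both situations that
\[
S_{N,T}\ge\E[U(Z^\pi_{\rho-})]-C\,\E\big[e^{-q\rho}(1+|U(-\beta\cK^\pi)|)\big].
\]
Almost surely, $\rho=T$ for large $N$. By Fatou's lemma and dominated convergence,
\begin{equation}\label{eq:liminf}
\liminf_{T\to\infty}\liminf_{N\to\infty}S_{N,T}\ge\E[U(Z^\pi)].
\end{equation}

Conversely, let $\pi'$ be a postponed strategy for the drift $\mu_N$. Since $\mu_N(y)\le\mu(0)+qy$, It\^o's formula for $X^2$ and the Burkholder--Davis--Gundy and Gronwall inequalities give $\E[\sup_{t\le T}(X_t^{\pi'})^2]\le C_T$, uniformly in $N$ and $\pi'$. In the original model, follow $\pi'$ until time $T$ or until the surplus reaches $N$, whichever comes first. Then pay nothing and reflect at zero. This defines $\hat\pi\in\Pi_0$. The level $N$ is reached before $T$ with probability at most $C_T/N^2$. By Lemma~\ref{lem:reflection}, the linear growth of $F$ and the Cauchy--Schwarz inequality,
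\[
\E|Z^{\hat\pi}-Z_T^{\pi'}|\le Ce^{-qT}+C_T'/N .
\]
As $N$, $T$ and $\pi'$ vary, these variables form a tame family. Hence
\[
\limsup_{T\to\infty}\limsup_{N\to\infty}S_{N,T}\le\sup_{\hat\pi\in\Pi_0}\E[U(Z^{\hat\pi})].
\]
Together with \eqref{eq:liminf}, this proves \eqref{eq:goal}.\qed

\section{The dichotomy under risk aversion}\label{sec:dichotomy}

We now allow ruin. When $\mu(0)>0$, Theorem 4.4 of \cite{GMRR} states that $\sup_{\pi\in\Pi}\E[Z^\pi]$ is attained in $\Pi_c$ if $V_c(0)\ge0$, and in $\Pi_d$ if $V_c(0)\le0$. The two alternatives behave differently under risk aversion.

\begin{theorem}\label{thm:dichotomy}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $V_c(0)>0$, $x>0$ and $\gamma\ge4(qx+\mu(0))/(\beta\sigma_*^2)$, then
\[
\sup_{\pi\in\Pi}\CE(Z^\pi)>\sup_{\pi\in\Pi_c\cup\Pi_d}\CE(Z^\pi).
\]
\item Suppose that $\sigma\in\cC^2[0,\infty)$, that condition (i) of Theorem~\ref{thm:pathwise} holds and that $V_c(0)\le0$. For every $x\ge0$ and $\pi\in\Pi$, there is $\pi'\in\Pi_d$ such that $\E[U(Z^{\pi'})]\ge\E[U(Z^\pi)]$ for every utility $U$.
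\end{enumerate}
In particular, if $\sigma\in\cC^2[0,\infty)$ and condition (i) holds, then $\Pi$ and $\Pi_c\cup\Pi_d$ give the same value for every utility and every initial surplus if and only if $V_c(0)\le0$.
\end{theorem}

\begin{proof}
(1) Since $0<V_c(0)\le\mu(0)^+/q$, we have $\mu(0)>0$. By \eqref{eq:upper}, $\CE(Z^\pi)\le0$ on $\Pi_c$, whereas $\CE(Z^\pi)\ge0$ on $\Pi_d$. It is therefore enough to improve all strategies in $\Pi_d$ by a fixed amount. We do so by adding late rescues, whose risk is reduced by discounting.

Let $Z^*$ be the net present value of $\pi^*$ started from zero, and let $\psi(u)=\E[e^{-uZ^*}]$. By Lemma~\ref{lem:reflection}, $\psi$ is finite and continuous on $[0,\infty)$, with $\psi(0)=1$ and $\psi'(0+)=-V_c(0)<0$. Choose $T$ such that $\psi(\gamma e^{-qt})<1$ for all $t\ge T$. The driftless diffusion $\diff X=\sigma(X)\diff W$ started from $x$ stays in $(0,x+1)$ until $T$ with positive probability. Hence, for some $T'>T$, it first leaves this interval through zero during $[T,T']$ with probability $p>0$. Let
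\[
\eps:=1-\max_{T\le t\le T'}\psi(\gamma e^{-qt})>0 .
\]

Take $\pi\in\Pi_d$. Let $\rho$ be the exit time of $X^\pi$ from $(0,x+1)$, and let $G=\{T\le\rho\le T',\ X^\pi_\rho=0\}$. Before $\rho$, the ratio $|\mu(X)-\ell|/\sigma(X)$ is bounded by a constant $C$ independent of $\pi$. Girsanov's theorem and the Cauchy--Schwarz inequality give $\p(G)\ge p^2e^{-C^2T'}$. Let $\pi'\in\Pi$ agree with $\pi$, except that on $G$ it switches to $\pi^*$ at time $\rho$. On $G$, we have $Z^\pi=Z^\pi_\rho\le F(x+1)/q$. By the strong Markov property,
\[
\E[e^{-\gamma Z^\pi}]-\E[e^{-\gamma Z^{\pi'}}]=\E\big[\ind_Ge^{-\gamma Z^\pi}(1-\psi(\gamma e^{-q\rho}))\big]\ge\eps\,e^{-\gamma F(x+1)/q}\,p^2e^{-C^2T'} .
\]
The last quantity is positive and does not depend on $\pi$.

(2) Let $\tau=\tau^\pi$. Extend $\pi$ after $\tau$ by reflection at zero, without dividends, to obtain a strategy in $\Pi_c$. Let $\hat\pi\in\Pi_0$ dominate it as in Theorem~\ref{thm:pathwise}(ii), and let $\rho$ be the first zero of $\hat X$. Then $\hat X_\tau=0$ on $\{\tau<\infty\}$, so $\rho\le\tau$, and $Z^\pi\le\hat Z_\tau$. Let $\pi'\in\Pi_d$ follow $\hat\pi$ until $\rho$ and then accept ruin, so that $Z^{\pi'}=\hat Z_\rho$. By Lemma~\ref{lem:super},
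\[
\E[Z^\pi\mid\F_\rho]\le\E[\hat Z_\tau\mid\F_\rho]\le\hat Z_\rho+V_c(0)\,\E[e^{-q\rho}-e^{-q\tau}\mid\F_\rho]\le Z^{\pi'} .
\]
Jensen's inequality completes the proof.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Since $\sigma$ is Lipschitz and not nondecreasing, there is $a>0$ at which $\sigma'(a)$ exists and is negative. For $d\ge0$, let
\[
\chi_d(t):=(a-de^t)^+,\qquad S(d):=\int_0^\infty e^{-2t}\sigma(\chi_d(t))^2\diff t .
\]
By dominated convergence, $S'(0+)=-2\sigma(a)\sigma'(a)>0$. We can thus fix $d\in(0,a/2)$ with $S(d)<S(2d)$. For $q>1$, take
\[
\mu(y)=(q-1)(y-a),\qquad x=a-2d,\qquad\gamma=\sqrt q .
\]
We will let $q\to\infty$. With $B_t=\sqrt q\,W_{t/q}$, the process $\tilde X_t=X_{t/q}$ satisfies
\[
\diff\tilde X_t=\big[(1-1/q)(\tilde X_t-a)-\ell_{t/q}/q\big]\diff t+q^{-1/2}\sigma(\tilde X_t)\diff B_t+\diff K_{t/q}.
\]
Suppose that $\tilde X_0=a-d'$ with $d'\in\{d,2d\}$, and that all later injections come from reflection at zero. The Lipschitz continuity of the Skorohod map and Gronwall's lemma show that $\tilde X\to\chi_{d'}$ locally uniformly in probability, whatever the dividend rates.

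First, take any $\pi_q\in\Pi_0$ for each $q$. Apply \eqref{eq:ito} with $\phi(y)=\beta(y-a)$, for which $(\cL-q)\phi(y)=\beta(a-y)\le\beta a$. With $N_t=\int_0^te^{-s}\sigma(\tilde X_s)\diff B_s$, we get
\[
Z_{t/q}^{\pi_q}\le-2\beta d+\beta a/q+\beta ae^{-t}+\beta q^{-1/2}N_t .
\]
In particular, $N$ is a supermartingale on $[0,\infty]$. Letting $t\to\infty$ and then using Jensen's inequality, we obtain, for each finite $t$,
\[
\E\big[e^{-\gamma(Z^{\pi_q}+2\beta d)}\big]\ge e^{-\beta a/\sqrt q}\,\E[e^{-\beta N_\infty}]\ge e^{-\beta a/\sqrt q}\,\E[e^{-\beta N_t}].
\]
As $q\to\infty$, $N_t$ converges in law to a centered Gaussian variable with variance $\int_0^te^{-2s}\sigma(\chi_{2d}(s))^2\diff s$. By Fatou's lemma, and since $t$ and the $\pi_q$ are arbitrary,
\begin{equation}\label{eq:postponed}
\liminf_{q\to\infty}\inf_{\pi\in\Pi_0}\E\big[e^{-\gamma(Z^\pi+2\beta d)}\big]\ge e^{\beta^2S(2d)/2}.
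\end{equation}

Second, let $\pi$ inject $d$ at time zero, pay no dividends and reflect at zero. By Lemma~\ref{lem:reflection}, $\pi\in\Pi_c^\gamma$. Let $\phi_q(y)=\beta(y-a)$ on $[0,a]$, and extend it by $\phi_q'(y)=\beta(1-\sqrt q\,(y-a))^+$ for $y\ge a$. The functions $\phi_q$ and $\sigma\phi_q'$ are bounded uniformly in $q$. Also, $A^{\phi_q}\equiv0$ and $(\cL-q)\phi_q\ge-C\sqrt q\,\ind_{[a,\infty)}$. By \eqref{eq:ito},
\[
\gamma(Z^\pi+2\beta d)\ge-C\int_0^\infty e^{-t}\ind_{\{\tilde X_t\ge a\}}\diff t+\int_0^\infty e^{-t}(\sigma\phi_q')(\tilde X_t)\diff B_t .
\]
Since $\tilde X\to\chi_d\le a-d$, the right-hand side converges in law to a centered Gaussian variable with variance $\beta^2S(d)$. Its exponential moments of every order are bounded uniformly in $q$. Hence
\[
\limsup_{q\to\infty}\E\big[e^{-\gamma(Z^\pi+2\beta d)}\big]\le e^{\beta^2S(d)/2}.
\]
Comparing with \eqref{eq:postponed} proves the proposition for all large $q$.\qed

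\section{Proof of Lemma~\ref{lem:euler}}\label{app:euler}

Write $\underline t=h\lfloor t/h\rfloor$, $\bar x_t=x_{\lfloor t/h\rfloor}$, $\bar\alpha_t=\alpha_{\lfloor t/h\rfloor}$, $\bar\jmath_t=\sum_{k\le t/h}j_k$ and $\bar l_t=\sum_{1\le k\le t/h}y_k^-$. For an adapted c\`adl\`ag process $u$, let $\|u\|_t^2=\E[\sup_{s\le t}u_s^2]$ and
\[
\Psi_t(u)=x+\int_0^t\big(\mu(u_s)-\bar\alpha_sF(u_s)\big)\diff s+\int_0^t\sigma(u_s)\diff W_s .
\]
Doob's inequality gives, with a constant independent of $n$ and of the control,
\begin{equation}\label{eq:doob}
\|\Psi(u)-\Psi(u')\|_t^2\le C\int_0^t\|u-u'\|_s^2\diff s,\qquad t\le T .
\end{equation}
For a c\`adl\`ag path $f$, the regulator $\sup_{s\le t}f_s^-$ and the reflection $f_t+\sup_{s\le t}f_s^-$ are Lipschitz in $f$ for the supremum norm. By construction, $\bar x$ is the reflection of $\Psi_{\underline t}(\bar x)+\bar\jmath_t+\eps_t$, with regulator $\bar l$, where
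\[
\eps_t=\sum_{k<\lfloor t/h\rfloor}\Big[h\big(\mu(x_k-d_k)-\mu(x_k)\big)+\big(\sigma(x_k-d_k)\xi_{k+1}-\sigma(x_k)\Delta_{k+1}\big)\Big].
\]
Apply the Burkholder--Davis--Gundy and Gronwall inequalities to the recursion. They show that $\max_kx_k$ is bounded in $L^2$ when $\bar\jmath_T$ is, and in $L^4$ when $j\equiv0$. The first term in the last bracket is at most $Ch^2(1+x_k)$ in modulus. The second is a martingale increment with conditional variance at most $Ch^2(1+x_k^2)$. Therefore $\|\eps\|_T\to0$ whenever $\bar\jmath_T$ is bounded in $L^2$.

(1) Let $\pi_n$ reflect at zero and pay at rate $\bar\alpha_tF(X_t)$ up to time $T$, and nothing afterwards. Then $X$ is the reflection of $\Psi(X)$ on $[0,T]$, with regulator $K$. We have
\[
|\Psi_t(\bar x)-\Psi_{\underline t}(\bar x)|\le C(1+\bar x_t)(h+|W_t-W_{\underline t}|),
\]
which tends to zero in $\|\cdot\|_T$ by the $L^4$ bound. By \eqref{eq:doob} and Gronwall's lemma, $\|X-\bar x\|_T\to0$ and $\|K-\bar l\|_T\to0$. The difference of the discounted dividends tends to zero in $L^1$ because $F$ is Lipschitz. The same holds for the discounted injections, after an integration by parts.

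(2) Write $\ell_t=a_tF(X_t)$ with $a$ progressively measurable and $0\le a\le1$. Set $\alpha_0=0$, $j_0=K_0$ and, for $k\ge1$,
\[
\alpha_k=\frac1h\int_{(k-1)h}^{kh}a_s\diff s,\qquad j_k=K_{kh}-K_{(k-1)h}.
\]
We have $\|X\|_T<\infty$. Almost surely, $\bar\alpha_s\to a_s$ and $X_{\underline s}\to X_s$ for almost every $s$. By dominated convergence, the process $X'_t=X_{\underline t}$ satisfies
\[
X'_t=\Psi_{\underline t}(X')+\bar\jmath_t+\eps'_t,\qquad\|\eps'\|_T\to0 .
\]
Being nonnegative, $X'$ is its own reflection, with regulator zero. By \eqref{eq:doob} and Gronwall's lemma, $\|X'-\bar x\|_T\to0$ and $\|\bar l\|_T\to0$. Hence $\sum_kp_kd_k\to\int_0^Te^{-qt}\ell_t\diff t$ in $L^1$. Since $\sum_kp_kj_k$ differs from $\int_{[0,T]}e^{-qt}\diff K_t$ by at most $qhK_T$, we conclude that $z_n\to Z_T^\pi$ in $L^1$.

(3) Let $g(y)=\frac12-y$ for $y\le0$ and $g(y)=\frac12((1-y)^+)^2$ for $y\ge0$. As $g$ is nonincreasing,
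\[
y_{k+1}^-+g(x_{k+1})-g(x_k)=g(y_{k+1})-g(x_k)\le g(\Phi(x_k-d_k,\xi_{k+1}))-g(x_k)=:\zeta_{k+1}.
\]
Summing gives $\sum_ky_k^-\le\frac12+\sum_k\zeta_k$. We have $x_k-d_k\ge\frac34x_k-C$, and $\Phi$ has slope at least $1/2$. Thus $\zeta_{k+1}=0$ when $x_k$ exceeds a constant independent of $n$. Below this constant, since $g'$ is Lipschitz,
\[
\zeta_{k+1}\le g'(x_k)\sigma(x_k-d_k)\xi_{k+1}+C(h+\xi_{k+1}^2).
\]
The variable $\xi_{k+1}$ is bounded, centered and independent of $\F_{kh}$, with variance at most $h$. It follows that $\E[e^{u\zeta_{k+1}}\mid\F_{kh}]\le1+C_uh$. Hence $\E[\exp(u\sum_ky_k^-)]\le e^{u/2+C_uT}$.\qed

\end{document}
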